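\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of the Bubboloni--Gori theorem\\ on resolute refinements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let individuals with strict preferences be partitioned into subcommittees whose sizes have greatest common divisor $d$, and let alternatives be partitioned into subclasses of size at most $m$. Bubboloni and Gori proved that, if $\gcd(d,m!)=1$, every social choice correspondence which is anonymous within subcommittees and neutral within subclasses has a resolute refinement with the same two properties. If in addition $d$ is odd and the correspondence is immune to the reversal bias, the refinement can be chosen immune too. We give a one-page proof which uses no group theory. It rests on an explicit tie-breaking rule, which reduces a tie to two alternatives by counting first and last places together and then takes a majority vote.
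\end{abstract}

\section{Introduction}

A committee of $h\ge 2$ individuals must pick one out of $n\ge 2$ alternatives, and each individual submits a strict ranking. A social choice correspondence ({\sc scc}) turns those rankings into a nonempty set of winners. Since that set may contain several alternatives, the committee also needs a resolute refinement of the {\sc scc}, that is, a rule which always picks one of the winners. The refinement should keep the good properties of the {\sc scc}. Three of them concern us here. Anonymity and neutrality say that the names of individuals and of alternatives play no role. Immunity to the reversal bias (Saari, 1994; Saari and Barney, 2003) says that an alternative cannot be the only winner both before and after all the rankings are turned upside down.

Moulin (1983) showed that efficiency, anonymity, neutrality and resoluteness are compatible exactly when $\gcd(h,n!)=1$. Bubboloni and Gori (2016) ask for anonymity only within given subcommittees and for neutrality only within given subclasses of alternatives. Their main result (Theorem \ref{main} below) states that, under a coprimality condition on the sizes of those sets, every {\sc scc} with the two properties has a resolute refinement which keeps them. When some subcommittee has odd size, immunity to the reversal bias can be kept as well.

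Their proof lets a group act on preference profiles, uses the characterization of regular subgroups from Bubboloni and Gori (2015), separates the orbits into two types according to their stabilizers, and defines the refinement case by case from orbit representatives. Bubboloni and Gori (2021) derive the theorem again from an extension of that theory to multiwinner rules. These are the only proofs of the whole theorem that we know.

More is known about anonymity and neutrality alone. Ozkes and Sanver (2021), Do\u gan and Giritligil (2022) and Xia (2022) all give methods of refinement which preserve them, and Xia's runs in polynomial time. Moreover, the customary proof of Moulin's theorem shrinks a tied set by repeated votes, using the fact that $k$ alternatives cannot share equally a number of votes which is not a multiple of $k$. We borrow that idea. It adapts readily to subcommittees and subclasses, but repeated plurality voting can create reversal bias (Section \ref{example}).

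In this paper we remove that obstacle by two devices. First, when possible, we discard the winners which also win at the reversed profile. This settles every profile at which the two sets of winners differ. Second, we shrink the remaining tie by letting each individual vote for \emph{both} the best and the worst tied alternative. Reversal does not alter those votes, so equal sets of winners at a profile and at its reversal are reduced to the same two finalists. A majority vote in a subcommittee of odd size then elects one finalist at the profile and the other at its reversal.

The complete proof is Section \ref{proof}, and it relies only on the definitions. Independently of it, Section \ref{regular} uses the first device to give a short proof of the abstract version of the theorem, which concerns {\sc scc}s consistent with a regular subgroup. We do not recover the formulas by which Bubboloni and Gori count all the refinements.

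\section{Preliminary definitions and facts}

\subsection{Preference relations and profiles}

Let $H=\{1,\dots,h\}$ be the set of individuals and $N=\{1,\dots,n\}$ the set of alternatives, with $h,n\ge2$. We write $S_h$ and $S_n$ for the sets of permutations of $H$ and $N$. A \emph{preference relation} is a linear order $q$ on $N$, and $x\succ_q y$ means that $q$ ranks $x$ above $y$. Its reversal $q^r$ and, for $\psi\in S_n$, its renaming $\psi q$ are given by
\[
x\succ_q y\iff y\succ_{q^r}x\iff \psi(x)\succ_{\psi q}\psi(y).
\]
A \emph{profile} is a list $p=(p_i)_{i\in H}$ of preference relations. For $\varphi\in S_h$ and $\psi\in S_n$, define the profiles $p^r$ and $p^{(\varphi,\psi)}$ by
\[
(p^r)_i=(p_i)^r,\qquad (p^{(\varphi,\psi)})_{\varphi(i)}=\psi p_i .
\]
Clearly $(p^r)^r=p$ and $(p^{(\varphi,\psi)})^r=(p^r)^{(\varphi,\psi)}$.

\subsection{Social choice correspondences}

A {\sc scc} $C$ assigns a nonempty set $C(p)\subseteq N$ to each profile $p$. It is \emph{resolute} if all those sets are singletons, and we then regard it as a function with values in $N$. A \emph{resolute refinement} of $C$ is such a function $f$ with $f(p)\in C(p)$ for all $p$. We call $C$ \emph{efficient} if there is never an alternative which all individuals prefer to some element of $C(p)$. Resolute refinements obviously inherit efficiency.

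Fix a partition $Y=\{Y_1,\dots,Y_s\}$ of $H$ into \emph{subcommittees} and a partition $Z=\{Z_1,\dots,Z_t\}$ of $N$ into \emph{subclasses}. Let $V(Y)$ consist of the $\varphi\in S_h$ mapping each $Y_j$ onto itself, and $W(Z)$ of the $\psi\in S_n$ mapping each $Z_k$ onto itself. A {\sc scc} $C$ is
\begin{itemize}
\item[-] \emph{$Y$-anonymous} if $C(p^{(\varphi,id)})=C(p)$ for all $p$ and all $\varphi\in V(Y)$;
\item[-] \emph{$Z$-neutral} if $C(p^{(id,\psi)})=\psi C(p)$ for all $p$ and all $\psi\in W(Z)$;
\item[-] \emph{immune to the reversal bias} if $C(p^r)\ne C(p)$ whenever $|C(p)|=1$.
\end{itemize}
As $p^{(\varphi,\psi)}=(p^{(\varphi,id)})^{(id,\psi)}$, the first two properties together amount to
\begin{equation}\label{sym}
C(p^{(\varphi,\psi)})=\psi C(p)\quad\mbox{for all } p \mbox{ and all }(\varphi,\psi)\in V(Y)\times W(Z).
\end{equation}

\section{Main problem and results}

Bubboloni and Gori (2016) study the following question.

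\vspace{2mm}
\noindent{\bf Main problem.} {\it For which $Y$ and $Z$ can ties always be broken without losing $Y$-anonymity and $Z$-neutrality, or without losing these two properties and immunity to the reversal bias?}
\vspace{2mm}

\noindent The answer depends on the numbers
\[
d=\gcd(|Y_1|,\dots,|Y_s|),\qquad m=\max\{|Z_1|,\dots,|Z_t|\}
\]
through the conditions
\begin{equation}\label{A}
\gcd(d,m!)=1,
\end{equation}
\begin{equation}\label{B}
\gcd\big(d,\mathrm{lcm}(m!,2)\big)=1.
\end{equation}
Condition \eqref{B} says that \eqref{A} holds and $d$ is odd.

For efficient {\sc scc}s these conditions are necessary. This easy direction is Theorem 7 of Bubboloni and Gori (2016). We do not use it, but we recall their argument to complete the picture.

\begin{theorem}\label{necessary}
Let $f$ be a resolute, efficient, $Y$-anonymous and $Z$-neutral {\sc scc}.
\begin{itemize}
\item[(i)] Condition \eqref{A} holds.
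\item[(ii)] If $f$ is immune to the reversal bias, then \eqref{B} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that a prime $\pi\le m$ divides $d$. Let $\psi$ permute cyclically $\pi$ alternatives of a largest subclass and fix the others, and let $q$ rank those $\pi$ alternatives at the top. Form $p$ by giving each of $q,\psi q,\dots,\psi^{\pi-1}q$ to $|Y_j|/\pi$ members of each $Y_j$. Then $p^{(id,\psi)}=p^{(\varphi,id)}$ for some $\varphi\in V(Y)$, so $\psi$ fixes $f(p)$. Hence everybody ranks $f(p)$ below the $\pi$ chosen alternatives, against efficiency.

(ii) If $d$ is even, give an order $q$ to one half of each subcommittee and $q^r$ to the other half. The resulting profile satisfies $p^r=p^{(\varphi,id)}$ for some $\varphi\in V(Y)$, so $f(p^r)=f(p)$.
\end{proof}

The substantial direction is the following one, which is their Theorem 8.

\begin{theorem}\label{main}
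Let $C$ be a $Y$-anonymous and $Z$-neutral {\sc scc}.
\begin{itemize}
\item[(i)] If \eqref{A} holds, then $C$ has a $Y$-anonymous and $Z$-neutral resolute refinement.
\item[(ii)] If \eqref{B} holds and $C$ is immune to the reversal bias, then $C$ has a $Y$-anonymous and $Z$-neutral resolute refinement which is immune to the reversal bias.
\end{itemize}
\end{theorem}

\section{The tie-breaking rule}\label{proof}

\subsection{Counting first and last places}

Take a profile $p$ and a set $X\subseteq N$ with $|X|\ge 3$. The \emph{label} of $x\in X$, relative to $p$ and $X$, is the vector
\[
\big(k(x),\,e_1(x),\dots,e_s(x)\big),
\]
where $k(x)$ is the index of the subclass containing $x$, and $e_j(x)$ is the number of members of $Y_j$ for whom $x$ is the best or the worst element of $X$. Reversal exchanges best and worst, so the labels relative to $p$ and to $p^r$ are the same.

\begin{lemma}\label{labels}
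If \eqref{A} holds, then the elements of $X$ do not all have the same label.
\end{lemma}

\begin{proof}
Suppose they do. Then $X$ lies in one subclass, so $|X|\le m$ and, by \eqref{A}, $|X|$ is coprime to $d$. Each individual is counted for exactly two elements of $X$, so $|X|\,e_j(x)=2|Y_j|$ for all $j$ and all $x\in X$. Thus $|X|$ divides $2d$, and therefore divides $2$. But $|X|\ge3$.
\end{proof}

\subsection{The rule and its properties}

Assume \eqref{B}. Since $d$ is odd, we can fix a subcommittee $Y_*$ of odd size. Given a {\sc scc} $C$ and a profile $p$, define $f(p)$ as follows.
\begin{description}
\item[Step 1.] Let $X=C(p)\setminus C(p^r)$ if this set is nonempty, and $X=C(p)$ otherwise.
\item[Step 2.] While $|X|\ge3$, compute the labels relative to $p$ and the current $X$, and let $S$ be the set of elements with the lexicographically largest label. Replace $X$ by $S$ if $|S|\ge2$, and by $X\setminus S$ if $|S|=1$.
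\item[Step 3.] If one alternative is left, it is $f(p)$. If two are left, $f(p)$ is the one preferred by a majority of $Y_*$.
\end{description}
By Lemma \ref{labels}, each round of Step 2 replaces $X$ by a proper subset with at least two elements. Hence the procedure ends, and $f(p)$ belongs to the set formed in Step 1. In particular, $f$ is a resolute refinement of $C$.

\begin{proposition}\label{rule}
Let \eqref{B} hold and let $C$ be $Y$-anonymous and $Z$-neutral. Then:
\begin{itemize}
\item[(i)] $f$ is $Y$-anonymous and $Z$-neutral;
\item[(ii)] $f(p)\neq f(p^r)$, unless $C(p)$ and $C(p^r)$ are the same singleton.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $p'=p^{(\varphi,\psi)}$ with $(\varphi,\psi)\in V(Y)\times W(Z)$. Applying \eqref{sym} to $p$ and $p^r$, we see that if Step 1 gives $X$ at $p$, then it gives $\psi X$ at $p'$. Since $\varphi$ preserves each subcommittee and $\psi$ each subclass, the label of $\psi(x)$ relative to $p'$ and $\psi X$ equals that of $x$ relative to $p$ and $X$. So, after each round of Step 2, the set at $p'$ is still the image under $\psi$ of the set at $p$. Finally, as many members of $Y_*$ prefer $\psi(x)$ to $\psi(y)$ at $p'$ as prefer $x$ to $y$ at $p$. Thus $f(p')=\psi(f(p))$.

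(ii) Suppose $C(p)\ne C(p^r)$. Exchanging $p$ and $p^r$ if necessary, we may assume that $C(p)\setminus C(p^r)$ is nonempty. Then Step 1 gives $f(p)\notin C(p^r)$, whereas $f(p^r)\in C(p^r)$.

Suppose instead that $C(p)=C(p^r)$ and that this set has at least two elements. Step 1 returns it at both profiles. Since reversal does not change labels, Step 2 ends with the same two alternatives at both profiles. Every member of $Y_*$ ranks them in opposite ways at $p$ and $p^r$, so Step 3 gives $f(p)\ne f(p^r)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

In both parts of the theorem \eqref{A} holds. If $d$ is odd, then \eqref{B} holds, and both parts follow from Proposition \ref{rule}. If $d$ is even, only part (i) applies, and \eqref{A} forces $m=1$. Then $W(Z)=\{id\}$, so $Z$-neutrality is no restriction, and $p\mapsto\min C(p)$ is the required refinement. \hfill$\square$

\section{Some applications}

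Under \eqref{B}, the rule gives a little more than Theorem \ref{main}. Proposition \ref{rule} does not require $C$ to be immune to the reversal bias: it shows that $f$ suffers the bias only at those profiles where $C$ itself does, and where every refinement must. Also, $f(p)$ is found with two evaluations of $C$ and $O(hn^2)$ further elementary operations, because Step 2 has at most $n-2$ rounds, each of cost $O(hn)$. We make no claim that the rule has other desirable properties, such as monotonicity.

\subsection{Seven individuals and three alternatives}\label{example}

Let $h=7$, $n=3$, $Y=\{H\}$ and $Z=\{N\}$, so that \eqref{B} holds. Let $C$ be the Borda {\sc scc}, which gives $2$, $1$ and $0$ points for a first, second and third place and selects the alternatives with the most points. Writing rankings as columns with the best alternative on top, consider
\[
p=\begin{bmatrix}
1&1&1&2&2&3&3\\
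2&3&3&1&3&2&2\\
3&2&2&3&1&1&1
\end{bmatrix}.
\]
Each alternative scores $7$ at both $p$ and $p^r$, so $C(p)=C(p^r)=N$. Breaking the tie by plurality elects alternative $1$ at both profiles, and so creates reversal bias. In our rule, the counts of first and last places are $6$, $4$ and $4$. Hence $S=\{1\}$ and the finalists are $2$ and $3$. Four individuals prefer $3$ to $2$ at $p$, so $f(p)=3$ and $f(p^r)=2$.

\subsection{Regular subgroups}\label{regular}

Bubboloni and Gori (2016, Theorem 15) also prove an abstract version of Theorem \ref{main}, whose statement is about groups. Step 1 shortens its proof too.

Let $\rho_0\in S_n$ be given by $\rho_0(a)=n+1-a$, and let $G=S_h\times S_n\times\{id,\rho_0\}$. Write $q\,id=q$ and $q\rho_0=q^r$. An element $g=(\varphi,\psi,\rho)$ of $G$ acts on preference relations by $q\mapsto\psi q\rho$ and on profiles by $(p^g)_{\varphi(i)}=\psi p_i\rho$, with $(p^g)^{g'}=p^{g'g}$. Call $g$ \emph{direct} if $\rho=id$ and \emph{reversing} otherwise.

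Given a subgroup $U$ of $G$, a {\sc scc} $C$ is \emph{$U$-consistent} if, for all $p$ and all $g=(\varphi,\psi,\rho)\in U$, we have $C(p^g)=\psi C(p)$ when $g$ is direct, and $C(p^g)\ne\psi C(p)$ when $g$ is reversing and $|C(p)|=1$. The subgroup $U$ is \emph{regular} if for each $p$ there is $\sigma\in S_n$ such that $\psi=\sigma\rho\sigma^{-1}$ for every $(\varphi,\psi,\rho)\in U$ fixing $p$.

\begin{theorem}\label{general}
If $U$ is a regular subgroup of $G$, then every $U$-consistent {\sc scc} $C$ has a $U$-consistent resolute refinement.
\end{theorem}

\begin{proof}
We first attach an order $T(p)$ to each profile, by the method of orbit representatives used in Bubboloni and Gori (2015). Choose a profile $p$ in each $U$-orbit, take $\sigma$ as in the definition of regularity, and let $q$ be the order $\sigma(1)\succ\dots\succ\sigma(n)$. Every element of $U$ fixing $p$ satisfies $\psi\sigma\rho=\sigma$, and so fixes $q$. Hence $T(p^g)=\psi q\rho$ is well defined for $g=(\varphi,\psi,\rho)\in U$. It follows that $T(p^g)=\psi T(p)\rho$ for all profiles $p$ and all $g\in U$.

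If $U$ has no reversing element, the $T(p)$-best element of $C(p)$ defines the required refinement. Otherwise put
\[
D(p)=\psi^{-1}C(p^g),\qquad\mbox{where } g=(\varphi,\psi,\rho_0)\in U .
\]
The choice of $g$ is immaterial: for another choice $g'=(\varphi',\psi',\rho_0)$, the element $g'g^{-1}$ is direct, so $C(p^{g'})=\psi'\psi^{-1}C(p^g)$. By $U$-consistency, $C(p)$ and $D(p)$ are never the same singleton.

For nonempty $A,B\subseteq N$, let $c(A,B,q)$ be the $q$-best element of $A\setminus B$ if that set is nonempty, and the $q$-best element of $A$ otherwise. Then $c(\psi A,\psi B,\psi q)=\psi(c(A,B,q))$ for all $\psi\in S_n$. Moreover,
\begin{equation}\label{differ}
c(A,B,q)\ne c(B,A,q^r)\quad\mbox{unless $A$ and $B$ are the same singleton.}
\end{equation}
Indeed, if $A\ne B$, one of the two alternatives lies outside the set from which the other is taken. If $A=B$, they are the best and the worst element of $A$.

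Define $f(p)=c(C(p),D(p),T(p))\in C(p)$, and let $g=(\varphi,\psi,\rho)\in U$. If $g$ is direct, pick a reversing $g_1=(\varphi_1,\psi_1,\rho_0)\in U$. Then $D(p^g)=\psi_1^{-1}C(p^{g_1g})=\psi D(p)$, and so $f(p^g)=\psi(f(p))$. If $g$ is reversing, then $C(p^g)=\psi D(p)$ and, computing $D(p^g)$ with $g^{-1}$, also $D(p^g)=\psi C(p)$. By \eqref{differ},
\[
f(p^g)=\psi\big(c(D(p),C(p),T(p)^r)\big)\ne\psi(f(p)).\qedhere
\]
\end{proof}

\section*{References}

\noindent Bubboloni, D., Gori, M., 2015. Symmetric majority rules. Mathematical Social Sciences 76, 73--86.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. Resolute refinements of social choice correspondences. Mathematical Social Sciences 84, 37--49. Theorem numbers refer to arXiv:1506.06069.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2021. Breaking ties in collective decision-making. Decisions in Economics and Finance 44, 411--457.
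\vspace{2mm}

\noindent Do\u gan, O., Giritligil, A.E., 2022. Anonymous and neutral social choice: a unified framework for existence results, maximal domains and tie-breaking. Review of Economic Design 26(3), doi:10.1007/s10058-021-00269-0.
\vspace{2mm}

\noindent Moulin, H., 1983. {\it The strategy of social choice}. North Holland.
\vspace{2mm}

\noindent Ozkes, A.I., Sanver, M.R., 2021. Anonymous, neutral, and resolute social choice revisited. Social Choice and Welfare 57, 97--113.
\vspace{2mm}

\noindent Saari, D.G., 1994. {\it Geometry of voting}. Springer.
\vspace{2mm}

\noindent Saari, D.G., Barney, S., 2003. Consequences of reversing preferences. The Mathematical Intelligencer 25, 17--31.
\vspace{2mm}

\noindent Xia, L., 2022. Most equitable voting rules. arXiv:2205.14838.

\end{document}
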